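\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\Gamma}
\newcommand{\Gs}{\Gamma^\sharp}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[THE RELAXED SELECTION RULE FOR RIP MATRICES]{THE RELAXED SELECTION RULE FOR RIP MATRICES. A GRADIENT STEP IS BETTER THAN A PROJECTION.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{41A46, 94A12, 68W20}
\keywords{Compressed sensing, gradient pursuit, random matrices, restricted isometry property, StOMP.}

\begin{abstract}
The relaxed selection rule, which is the rule of StOMP, picks all columns whose correlation with the residual is at least a fixed multiple of the norm of the residual. Hern\'andez and Vera combined it with matching, orthogonal and gradient updates, and proved recovery of $k$-sparse signals for RIP constants of order $k^{-1/2}$. We find the true order of the largest admissible constant in each case: $k^{-1/2}$ for the matching update, $k^{-1/3}$ for the orthogonal update (StOMP), and an absolute constant for the gradient update. If $\de_{30k}\le 1/10$, the gradient algorithm converges to every $k$-sparse signal at a linear rate independent of $k$. It never discards an index, and yet it selects at most $27k$ of them in infinitely many iterations. With a simple halting rule it is stable under noise. The advantage over StOMP persists for Gaussian matrices, for which the numbers of measurements are of order $k\log(N/k)$ and $k\log N$ respectively.
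\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

In Compressed Sensing a vector $x\in\R^N$ with at most $k$ nonzero entries (a $k$-sparse vector) has to be found from $y=\Phi x$, where the matrix $\Phi\in\R^{m\times N}$ has few rows. Guarantees that hold for all such vectors at once are usually expressed with the following quantity, due to Cand\`es and Tao \cite{CT}. We write $\norm{\cdot}$ for the Euclidean norm and the associated operator norm.

\begin{defi}
The Restricted Isometry (RIP) constant $\de_s$ of $\Phi$ is the least $\de\geq0$ such that
$(1-\de)\norm{v}^2\le\norm{\Phi v}^2\le(1+\de)\norm{v}^2$
for all $s$-sparse $v\in\R^N$.
\end{defi}

Greedy algorithms search for $\Gs=\operatorname{supp}(x)$ by correlating the columns $\phi_i$ of $\Phi$ with the current residual $r^{n-1}$. The \textbf{relaxed} selection rule with threshold $\tau>0$ picks the set
\begin{equation}\label{e:rule}
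I_n=\{i:\ |\ip{\phi_i}{r^{n-1}}|\ge\tau\norm{r^{n-1}}\}.
\end{equation}
Followed by an orthogonal projection, this is the StOMP algorithm of Donoho, Tsaig, Drori and Starck \cite{DTDS} with a fixed threshold. Hern\'andez and Vera \cite{HV} call it RWOMP. They also follow \eqref{e:rule} by a Matching Pursuit update (RWMP), or by the single gradient step of Blumensath and Davies \cite{BD1,BD2} (RWGP). Call an index \emph{wrong} if it is not in $\Gs$. It is proved in \cite[Sections 3 and 4]{HV} that if
\begin{equation}\label{e:HV}
\frac{\de_{k+1}}{(1-\de_k)^{1/2}}<\tau\le\frac{(1-\de_k)^{1/2}}{\sqrt k},
\end{equation}
then the three algorithms select no wrong index and converge to $x$. The contraction factor obtained there is about $1-1/(2k)$. Condition \eqref{e:HV} forces $\de_{k+1}<k^{-1/2}$, which for random matrices takes at least of the order of $k^2$ measurements. Section 4 of \cite{HV} ends by asking, for the orthogonal algorithms, for better rates under weaker conditions, under which wrong indices do get selected.

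The difficulty is that wrong indices accumulate. With a constant RIP bound one iteration may add of the order of $k$ of them, and RIP says nothing once there are too many. Accordingly, in the analysis of \eqref{e:rule} by Cohen, Dahmen and DeVore \cite{CDD} the order of RIP grows with the required accuracy, and this is avoided by a second decoder that discards indices. CoSaMP \cite{NT}, Subspace Pursuit \cite{DM} and Iterative Hard Thresholding \cite{BD3} also discard indices at every iteration. ROMP \cite{NV} and OMP \cite{Zh,Fo} do not, but they restrict what one iteration may select, and may solve of the order of $k$ least squares problems. The recovery results for residual thresholds in \cite{YH,LN} assume incoherence or a RIP constant of order $k^{-1/2}$.

Our main result is that RWGP needs none of these devices. After the preliminaries of Section \ref{S:alg}, we prove in Section \ref{S:GP} that if $\de_{30k}\le1/10$ and $\tau=1/(10\sqrt k)$, then for every $k$-sparse $x$ and \textbf{every} $n$,
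$$
|I_1\cup\dots\cup I_n|\le27k,\qquad \norm{r^n}\le(0.21)^n\norm{y}
$$
(Theorem \ref{t:main}). For noisy data and non-sparse signals we obtain an estimate of the same form as that of CoSaMP (Corollary \ref{c:stable}). We know of no earlier guarantee of this kind for a pursuit that neither discards indices nor solves least squares problems.

The proof starts from a classical property of steepest descent: the ratio of two consecutive errors never decreases (see Akaike \cite{Ak} and, for this formulation, \cite[Section 2.4]{PWZ}). We compute how this ratio changes when new variables are admitted. In the resulting balance each wrong index raises the squared ratio by a multiple of $\tau^2$, and each correct one lowers it by at most a multiple of $\tau^2$. The ratio is bounded, and hence so is the number of wrong indices.

In Section \ref{S:sharp} we show that the other two updates have no such property. The largest value of $\de_{k+1}$ that guarantees recovery of all $k$-sparse vectors has the following order (Corollary \ref{c:three}):
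\begin{center}
\begin{tabular}{c|c|c}
RWMP & RWOMP (StOMP) & RWGP\\ \hline
\rule{0pt}{14pt}$k^{-1/2}$ & $k^{-1/3}$ & $1$
\end{tabular}
\end{center}
With a constant RIP bound, StOMP needs RIP of order $k^2$. Thus solving the least squares problem exactly is worse than taking one gradient step towards its solution.

Section \ref{S:random} deals with random matrices. RWGP recovers all $k$-sparse vectors from $Ck\log(eN/k)$ Gaussian or Bernoulli measurements. We prove that StOMP does so from $Ck\log N$ measurements, although this cannot follow from a bound on one RIP constant, and that for StOMP $\log N$ cannot be replaced by $\log(eN/k)$.

\section{The Relaxed Algorithms and RIP.}\label{S:alg}

\subsection{RWMP, RWOMP and RWGP algorithms}
We write $\Phi_\G$ for the submatrix with columns in $\G$, $\Phi^*$ for the transpose and $\Phi_\G^\dagger$ for the Moore--Penrose inverse. The vector $v_\G$ is the restriction of $v$ to $\G$, extended by zero when convenient. The canonical basis of $\R^N$ is $b_1,\dots,b_N$.

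The three algorithms start from $x^0=0$, $r^0=y$ and $\G^0=\emptyset$. Iteration $n$ computes $g^n=\Phi^*r^{n-1}$, the set $I_n$ in \eqref{e:rule}, and $\G^n=\G^{n-1}\cup I_n$. Then it makes one of the following updates, and sets $r^n=y-\Phi x^n$.
\begin{itemize}
\item RWMP: $x^n=x^{n-1}+g^n_{I_n}$.
\item RWOMP: $x^n=\Phi_{\G^n}^\dagger y$.
\item RWGP: $x^n=x^{n-1}+a_nd^n$, where $d^n=g^n_{\G^n}$ and $a_n=\norm{d^n}^2/\norm{\Phi d^n}^2$.
\end{itemize}
If $d^n=0$ we put $a_n=1$. If $r^{n-1}=0$ we put $I_n=\emptyset$, and nothing changes any more. An algorithm \emph{recovers} $x$ if $x^n\to x$ when $y=\Phi x$. Throughout,
$$
e^n=x-x^n,\qquad R_n=\norm{r^n}.
$$
In RWGP we have $\ip{r^{n-1}}{\Phi d^n}=\norm{d^n}^2$, so $a_n$ is the step that minimizes $R_n$. In particular $R_n\le R_{n-1}$ and $r^n\perp\Phi d^n$.

\subsection{Consequences of RIP}
Let $E=\Phi^*\Phi-\mathrm{Id}$, and let $E_{A,B}$ be its block with rows in $A$ and columns in $B$. By definition, $\norm{E_{A,B}}\le\de_s$ if $|A\cup B|\le s$. For larger sets there is a standard bound.

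\begin{lem}\label{l:blocks}
Let $s\ge2$ and $h=\lfloor s/2\rfloor$. For all sets $A$ and $B$,
$$\norm{E_{A,B}}\le\de_s\,\lceil|A|/h\rceil^{1/2}\,\lceil|B|/h\rceil^{1/2}.$$
In particular, $\de_{30k}\le60\,\de_{k+1}$.
\end{lem}
\begin{proof}
Split $A$ and $B$ into as few pieces $A_i$, $B_j$ of size at most $h$ as possible. Then $|\ip{u}{E_{A,B}v}|\le\de_s\sum_i\norm{u_{A_i}}\sum_j\norm{v_{B_j}}$, and we apply the Cauchy--Schwarz inequality. For the last assertion use $\lfloor (k+1)/2\rfloor\ge k/2$.
\end{proof}

The residual decreases quickly as long as few indices have been selected. Estimates of this type are used in \cite{CDD}.

\begin{lem}\label{l:contr}
Apply RWGP or RWOMP to $y=\Phi x+\eta$, where $x$ is $k$-sparse. If $U=\Gs\cup\G^n$ satisfies $\norm{E_{U,U}}\le\de<1$, then
$$R_n\le(\de^2R_{n-1}^2+\norm{\eta}^2)^{1/2}+\tau\sqrt{(1+\de)k}\;R_{n-1}.$$
\end{lem}
\begin{proof}
For both algorithms $R_n\le\norm{r^{n-1}-\Phi g^n_{\G^n}}$, and
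$$r^{n-1}-\Phi g^n_{\G^n}=(\mathrm{Id}-\Phi_U\Phi_U^*)r^{n-1}+\Phi g^n_{\Gs\setminus\G^n}.$$
The operator $\mathrm{Id}-\Phi_U\Phi_U^*$ maps the range of $\Phi_U$ into itself with norm at most $\de$, and it is the identity on the orthogonal complement. The component of $r^{n-1}=\Phi e^{n-1}+\eta$ in that complement has norm at most $\norm\eta$. This bounds the first term. In the second, $g^n_{\Gs\setminus\G^n}$ has at most $k$ nonzero entries, each of modulus at most $\tau R_{n-1}$.
\end{proof}

\begin{lem}\label{l:progress}
Apply RWOMP with $\tau\le1/\sqrt{2k}$ to $y=\Phi x$, where $x$ is $k$-sparse. Suppose that $U=\Gs\cup\G^{n-1}$ satisfies $\norm{E_{U,U}}\le1/2$, and let $Z=\Gs\setminus\G^{n-1}$. Then $\norm{x_Z}\le\sqrt2R_{n-1}$. If $Z=\emptyset$, then $x^{n-1}=x$. Otherwise $I_n\cap Z\ne\emptyset$.
\end{lem}
\begin{proof}
We have $\norm{x_Z}\le\norm{e^{n-1}}\le\sqrt2R_{n-1}$. If $Z=\emptyset$, then $R_{n-1}=0$ and so $e^{n-1}=0$. Otherwise $R_{n-1}>0$ and, since $g^n$ vanishes on $\G^{n-1}$,
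$$R_{n-1}^2=\ip{g^n}{e^{n-1}}=\ip{g^n}{x_Z}\le\norm{g^n_Z}_\infty\sqrt{2k}\,R_{n-1}.$$
Thus some index of $Z$ belongs to $I_n$.
\end{proof}

\section{Convergence of RWGP.}\label{S:GP}

\subsection{An identity for the rate}
Put $q_0=0$ and $q_l=R_l^2/R_{l-1}^2$ for $l\ge1$. Let $J_l=\G^l\setminus\G^{l-1}$ be the set of indices that enter at iteration $l$. The next lemma makes no assumption on $\Phi$ or $y$.

\begin{lem}\label{l:identity}
For RWGP, if $l\ge2$ and $R_{l-1}>0$, then
\begin{equation}\label{e:identity}
q_l-q_{l-1}=\frac{\norm{r^l-q_{l-1}r^{l-2}}^2}{R_{l-1}^2}-\frac{2a_l}{R_{l-2}^2}\sum_{j\in J_l}g_j^l\,g_j^{l-1}.
\end{equation}
\end{lem}
\begin{proof}
The relation $r^{l-1}\perp\Phi d^{l-1}$ can be read in two ways:
$$\ip{r^{l-1}}{r^{l-2}}=R_{l-1}^2,\qquad\sum_{j\in\G^{l-1}}g_j^l\,g_j^{l-1}=0.$$
Let $\Sigma$ be the sum in \eqref{e:identity}. It follows that
$$\ip{r^l}{r^{l-2}}=\ip{r^{l-1}}{r^{l-2}}-a_l\ip{d^l}{g^{l-1}}=R_{l-1}^2-a_l\Sigma.$$
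Since $q_{l-1}^2R_{l-2}^2=q_{l-1}R_{l-1}^2$, we obtain
$$\norm{r^l-q_{l-1}r^{l-2}}^2=R_l^2-q_{l-1}R_{l-1}^2+2q_{l-1}a_l\Sigma.$$
Now divide by $R_{l-1}^2$.
\end{proof}

When $J_l=\emptyset$ this gives $q_l\ge q_{l-1}$, the property of steepest descent recalled in the Introduction.

\subsection{The number of selected indices}

\begin{thm}\label{t:main}
Let $0<\theta\le1/10$ and suppose that $\de_{30k}\le\theta$. Apply RWGP with $\tau=\theta/\sqrt k$ to $y=\Phi x+\eta$, where $x$ is $k$-sparse and $\eta\in\R^m$. For every $n\ge1$ such that
\begin{equation}\label{e:above}
\theta R_{n-1}>4\norm{\eta}
\end{equation}
we have
\begin{equation}\label{e:main}
|\G^n\setminus\Gs|\le26k\qquad\text{and}\qquad R_n\le2.1\,\theta\,R_{n-1}.
\end{equation}
\end{thm}
\begin{proof}
Let $\rho=2.1\,\theta\le0.21$. We use induction on $n$. As $R_l$ does not increase, \eqref{e:above} holds at all earlier iterations, so we may assume that \eqref{e:main} holds at them too.

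\medskip
\emph{Step 1. Iteration $n$ adds fewer than $2k$ wrong indices.}
The set $V=\Gs\cup\G^{n-1}$ has at most $27k$ elements and contains the support of $e^{n-1}$. Hence
$\norm{e^{n-1}}\le(R_{n-1}+\norm\eta)/\sqrt{0.9}\le1.1R_{n-1}$.
If $W$ is disjoint from $V$ and $|W|=2k$, then
$$\norm{g^n_W}\le\theta\norm{e^{n-1}}+\sqrt{1.1}\,\norm\eta\le1.4\,\theta R_{n-1}<\tau\sqrt{2k}\,R_{n-1}.$$
So $W$ is not contained in $I_n$, and $U=\Gs\cup\G^n$ has at most $29k$ elements.

Lemma \ref{l:contr} now gives $R_n\le(\sqrt{17}/4+\sqrt{1.1})\,\theta R_{n-1}\le\rho R_{n-1}$, which is the second assertion. Using also RIP on $U$, we have
\begin{equation}\label{e:qa}
q_l\le\rho^2,\qquad a_l\ge1/1.1\qquad(1\le l\le n).
\end{equation}
It remains to bring the number of wrong indices back to $26k$.

\medskip
\emph{Step 2. Summation of the identity.}
Put $w^1=r^1$, $v^1=e^1$ and, for $2\le l\le n$,
$$w^l=r^l-q_{l-1}r^{l-2},\qquad v^l=e^l-q_{l-1}e^{l-2}.$$
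Each $j\in\G^n$ belongs to exactly one $J_l$. For this $l$ define
$$p_j=a_lg_j^l/R_{l-1},\qquad\sigma_j=q_{l-1}^{1/2}\le\rho.$$
If $l\ge2$, then $j\notin I_{l-1}$, that is, $|g_j^{l-1}|<\tau R_{l-2}$. So Lemma \ref{l:identity} implies
$$\frac{\norm{w^l}^2}{R_{l-1}^2}-2\tau\sum_{j\in J_l}\sigma_j|p_j|\le q_l-q_{l-1}.$$
This also holds for $l=1$, where both sides equal $q_1$. Adding over $l$,
\begin{equation}\label{e:sum}
\sum_{l=1}^n\frac{\norm{w^l}^2}{R_{l-1}^2}-2\tau\sum_{j\in\G^n}\sigma_j|p_j|\le q_n\le4.41\,\theta^2.
\end{equation}
We have $w^l=\Phi v^l+(1-q_{l-1})\eta$, and $v^l$ is supported in $U$. The inequality $\norm{u+u'}^2\ge\frac89\norm u^2-8\norm{u'}^2$ and RIP give
$$\norm{w^l}^2\ge\tfrac45\norm{v^l}^2-8\norm\eta^2.$$
By \eqref{e:qa} and \eqref{e:above},
$$\sum_{l=1}^n\frac{8\norm\eta^2}{R_{l-1}^2}\le\frac{8\norm\eta^2}{(1-\rho^2)R_{n-1}^2}\le0.55\,\theta^2.$$
We insert these bounds in \eqref{e:sum}, expand $\norm{v^l}^2$ in coordinates, and drop the coordinates outside $\G^n$. As $\theta^2=k\tau^2$, the result is
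\begin{equation}\label{e:budget}
\sum_{j\in\G^n}F_j\le5k\tau^2,\qquad\text{where}\quad
F_j=\frac45\sum_{l=1}^n\Big(\frac{v_j^l}{R_{l-1}}\Big)^2-2\tau\sigma_j|p_j|.
\end{equation}

\medskip
\emph{Step 3. The contribution of one index.}
Fix $j\in J_l$. Coordinate $j$ is untouched before iteration $l$, so $e_j^i=x_j$ for $i<l$, and $e_j^l=x_j-p_jR_{l-1}$. Therefore
\begin{equation}\label{e:A}
A:=\frac{v_j^l}{R_{l-1}}=\frac{(1-q_{l-1})x_j}{R_{l-1}}-p_j.
\end{equation}

Suppose that $j$ is wrong. Then $A=-p_j$. Also $|p_j|\ge\tau/1.1$, by \eqref{e:qa} and because $j\in I_l$. Hence
$$F_j\ge|p_j|\big(0.8|p_j|-0.42\,\tau\big)\ge\tau^2/4.$$

Suppose that $j\in\Gs$. If $l=1$, then $\sigma_j=0$ and $F_j\ge0$. If $l\ge2$, the two terms in \eqref{e:A} may cancel, and we also use the preceding iteration:
$$B:=\frac{v_j^{l-1}}{R_{l-2}}=\frac{(1-q_{l-2})x_j}{R_{l-2}}.$$
Multiplying \eqref{e:A} by $\sigma_j=R_{l-1}/R_{l-2}$, we find
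$$\sigma_j|p_j|\le\rho|A|+\frac{|x_j|}{R_{l-2}}\le0.21|A|+1.05|B|.$$
Consequently,
\begin{align*}
F_j&\ge\tfrac45(A^2+B^2)-2\tau(0.21|A|+1.05|B|)\\
&\ge-\tfrac54(0.21^2+1.05^2)\tau^2\ge-\tfrac32\tau^2.
\end{align*}

With these bounds \eqref{e:budget} becomes $\frac14|\G^n\setminus\Gs|-\frac32k\le5k$, which is the first assertion in \eqref{e:main}.
\end{proof}

When $\eta=0$, condition \eqref{e:above} holds until the residual vanishes. Applying RIP to the $27k$-sparse vector $e^n$, we get the following.

\begin{cor}\label{c:exact}
Let $\Phi$, $\theta$ and $\tau$ be as in Theorem \ref{t:main}, and let $y=\Phi x$ with $x$ $k$-sparse. For all $n$, RWGP satisfies $|\G^n|\le27k$ and
$$\norm{r^n}\le(2.1\,\theta)^n\norm y,\qquad\norm{x-x^n}\le1.2\,(2.1\,\theta)^n\norm x.$$
\end{cor}

\subsection{Noisy data and non-sparse signals}
For general data we add a halting rule: \emph{as soon as $|\G^n|>27k$, omit the update and keep $x^{n-1}$ from then on.} It does not use the size of the noise, and by Corollary \ref{c:exact} it never acts on exact sparse data.

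\begin{cor}\label{c:stable}
Let $\de_{30k}\le1/10$ and $\tau=1/(10\sqrt k)$. Let $y=\Phi x+\eta$ with arbitrary $x\in\R^N$ and $\eta\in\R^m$, and let $z$ be any $k$-sparse vector. With the halting rule, RWGP satisfies, for all $n$,
\begin{align}
\norm{z-x^n}&\le1.1\,(0.21)^n\norm y+44\norm{y-\Phi z},\label{e:oracle}\\
\norm{x-x^n}&\le1.1\,(0.21)^n\norm y+48\Big(\norm{x-z}+\frac{\norm{x-z}_1}{\sqrt k}+\norm\eta\Big).\label{e:cosamp}
\end{align}
\end{cor}
\begin{proof}
Use Theorem \ref{t:main} with $\theta=1/10$, the signal $z$ and the noise $\eta'=y-\Phi z$. While $R_{l-1}>40\norm{\eta'}$, the halting rule does not act and $R_l\le0.21R_{l-1}$. Afterwards $R_l$ does not increase. So $R_n\le(0.21)^n\norm y+40\norm{\eta'}$. The vector $z-x^n$ is $28k$-sparse, whence $\norm{z-x^n}\le(R_n+\norm{\eta'})/\sqrt{0.9}$. This gives \eqref{e:oracle}. Then \eqref{e:cosamp} follows from the inequality $\norm{\Phi v}\le\sqrt{1+\de_k}\,(\norm v+\norm v_1/\sqrt k)$, valid for all $v$ \cite[Proposition 3.5]{NT}.
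\end{proof}

\begin{rem}
One iteration costs one product with $\Phi$, one with $\Phi^*$, and $O(m+N)$ further operations. Relative accuracy $\ep$ takes $O(\log(1/\ep))$ iterations. No assumption is made on the sizes of the entries of $x$. We have not optimized the constants.
\end{rem}

\section{Sharp RIP Conditions for RWOMP and RWMP.}\label{S:sharp}

In this section $y=\Phi x$. The algorithms then depend on $\Phi$ only through $G=\Phi^*\Phi$, because $g^n=Ge^{n-1}$ and $R_n^2=\ip{Ge^n}{e^n}$. So an example is specified by a positive semidefinite matrix $G$.

\subsection{The orthogonal update}

\begin{thm}\label{t:OMP}
Let $k<K\le k^2$ and $\gamma=(K/k^2)^{1/3}$.
\begin{enumerate}
\item[a)] If $\de_K\le\gamma/20$, then RWOMP with $\tau=1/(2\sqrt k)$ recovers every $k$-sparse vector in at most $k$ iterations, and $\norm{r^n}\le(3/4)^n\norm y$ for all $n$.
\item[b)] If $\gamma<1/3$, there is a matrix with $\de_K\le3\gamma$ such that, for every $\tau>0$, RWOMP fails to recover some $k$-sparse vector.
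\end{enumerate}
\end{thm}
\begin{proof}
a) Let $\de=\gamma/20$ and $h=\lfloor K/2\rfloor\ge\max\{k/2,K/3\}$. Put
$p=\lceil(k+64\de^2k^2)/h\rceil$. Then
$$p\de\le3\de+192\,\de^3k^2/K<1/5.$$
By Lemma \ref{l:blocks}, $\norm{E_{U,U}}\le1/5$ whenever $|U|\le k+64\de^2k^2$.

We claim that each iteration $n\le k$ adds at most $64\de^2k$ wrong indices. Assume this for the earlier iterations, and suppose, as we may, that $R_{n-1}>0$. Put $\G=\G^{n-1}$ and $Z=\Gs\setminus\G$. Then
$$e^{n-1}=x_Z-v,\qquad v=(\Phi_\G^*\Phi_\G)^{-1}E_{\G,Z}\,x_Z,$$
and $\norm v\le2\de\sqrt{2p}\,\norm{x_Z}$ by Lemma \ref{l:blocks}. Let $W\subset I_n\setminus(\Gs\cup\G)$ with $|W|\le h$. Lemmas \ref{l:blocks} and \ref{l:progress} give
$$\tau|W|^{1/2}R_{n-1}\le\norm{E_{W,Z}\,x_Z-E_{W,\G}\,v}\le\sqrt2\,\de(1+2p\de)\norm{x_Z}\le4\de R_{n-1}.$$
Hence $|W|\le64\de^2k<h$. So $I_n\setminus(\Gs\cup\G)$ has fewer than $h$ elements, and taking it as $W$ proves the claim.

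Thus $U=\Gs\cup\G^k$ satisfies $\norm{E_{U,U}}\le1/5$. By Lemma \ref{l:progress}, $x^k=x$. By Lemma \ref{l:contr}, $R_n\le(\frac15+\frac12\sqrt{6/5})R_{n-1}\le\frac34R_{n-1}$ for $n\le k$.

\medskip
b) Let $\beta=2\gamma<1$, so that $\beta^2k\ge4k^{1/3}\ge4$. Let $s$ be the largest even integer smaller than $\beta^2k$. Then $s\ge\beta^2k/2$. The index set consists of $1,\dots,k$, further disjoint sets $W_1,\dots,W_{k-1}$ of size $s$, and one more set $D$ of size $k$. Let $f_i$ be the indicator of $W_i$, normalized to have norm one. Let $z$ be a unit vector supported on $\{k\}\cup W_1\cup\dots\cup W_{k-1}$, with entries of equal modulus there and with sum zero on each $W_i$. Its support has at least $\beta^2k^2/4=K/\gamma$ elements. Define
$$G=\mathrm{Id}+\beta\sum_{i=1}^{k-1}(b_if_i^*+f_ib_i^*)-zz^*.$$
The vectors $z$, $b_i$, $f_i$ $(i<k)$ are orthonormal. So $G$ is positive semidefinite, $\Phi z=0$, and $\de_K\le\beta+\gamma=3\gamma$.

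If $\tau>1/\sqrt k$, take for $x$ the indicator of $D$. Then no index is ever selected.

If $\tau\le1/\sqrt k$, take $x=\sum_{i=1}^k\ep^ib_i$ with $\ep>0$ small. We claim that $I_n=\{n\}\cup W_n$ for $n<k$. If this holds at the earlier iterations, then the unit vector $\phi_n$ is orthogonal to all selected columns, and $r^{n-1}=\ep^n(\phi_n+O(\ep))$. Therefore
$$g^n/R_{n-1}=b_n+\beta f_n+O(\ep).$$
The claim follows since $1>\tau$ and $\beta/\sqrt s>\tau$. Now $x-(x_k/z_k)z$ is supported in $\G^{k-1}$ and has the same measurements as $x$. Hence $r^{k-1}=0$, and the algorithm ends without selecting the index $k\in\Gs$.
\end{proof}

\begin{rem}
For a fixed bound $\de$ on the RIP constant and large $k$, the order of RIP needed by StOMP is therefore comparable to $\de^3k^2$. The example also shows why the gradient step does better. A projection removes all the error on the selected columns, so each new coefficient dominates the residual in its turn and brings in its own wrong indices. A gradient step leaves some error behind, and this error keeps the level $\tau\norm{r^{n-1}}$ high.
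\end{rem}

\subsection{The matching update}
For RWMP the condition \eqref{e:HV} already has the right order.

\begin{thm}\label{t:MP}
Let $k\ge64$ and $\tau>0$. There are an invertible matrix with $\de_{k+1}<8/\sqrt k$ and a $k$-sparse vector that RWMP does not recover.
\end{thm}
\begin{proof}
If $\tau>1/\sqrt k$, use the identity matrix and the indicator of $k$ indices. Let $\tau\le1/\sqrt k$. We first make the algorithm visit many indices. Then we perturb the matrix so that a small error is left on each of them.

\medskip
\emph{Step 1. The matrix.} Put
$$s=\min\{\lceil5/(k\tau^2)\rceil,\lfloor k/2\rfloor\},\qquad p=\lfloor k/(2s)\rfloor\ge k/(4s).$$
Then $2s\tau^2\le12/k<1$. Divide $N=ps(s+1)$ indices into blocks $B_1,\dots,B_L$, $L=ps$, which form $p$ consecutive chains of $s$ blocks. The sizes in each chain are $2s,2s-2,\dots,2$, in this order. Let $f_n$ be the normalized indicator of $B_n$. Put $c_n=\tau(|B_n|-1)^{1/2}$, except that $c_n=0$ if $B_n$ ends a chain, and $c_0=0$. Let $z$ have entries $\pm N^{-1/2}$ with sum zero on each block.

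If $s=\lceil5/(k\tau^2)\rceil$, then $\tau^2N\ge\tau^2ks/4>1$, and we put $\mu=0$. Otherwise $N\ge(k^2-1)/4$, and we take $\mu<1$ close to $1$. In both cases
\begin{equation}\label{e:mu}
0<1-\mu<\tau^2N,\qquad\mu(k+1)/N\le1/\sqrt k.
\end{equation}
Define
$$G_0=\mathrm{Id}-\sum_{n=1}^{L-1}c_n(f_nf_{n+1}^*+f_{n+1}f_n^*)-\mu zz^*.$$
The sum has norm at most $2\max c_n<7/\sqrt k$ and annihilates $z$. So $G_0$ is positive definite and has $\de_{k+1}<8/\sqrt k$.

\medskip
\emph{Step 2. The iterations for $G_0$.}
Take the $k$-sparse vector $x=\sum_{i=0}^{p-1}\ep^if_{is+1}$, with $\ep>0$ small. We claim that for $is<n\le(i+1)s$,
\begin{equation}\label{e:wave}
e^{n-1}=t_nf_n+\xi_i,
\end{equation}
where $t_n=\ep^ic_{is+1}\cdots c_{n-1}>0$ and $\xi_i=\sum_{j>i}\ep^jf_{js+1}$. This is true for $n=1$. If it holds for $n$, then $R_{n-1}=t_n(1+O(\ep))$ and
$$g^n=t_n(f_n-c_nf_{n+1}-c_{n-1}f_{n-1})+G_0\xi_i.$$
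The last term is $O(\ep t_n)$ and is supported on the later chains. We have $|B_n|^{-1/2}>\tau$ and, whenever $c_l\neq0$,
$$c_l|B_{l+1}|^{-1/2}>\tau>c_l|B_l|^{-1/2}.$$
So $I_n=B_n\cup B_{n+1}$ if $c_n\ne0$, and $I_n=B_n$ otherwise, and no entry of $g^n$ has modulus exactly $\tau R_{n-1}$. It follows that $e^n=t_nc_nf_{n+1}+\xi_i$. This proves \eqref{e:wave}, and also $e^L=0$. We now fix $\ep$, the vectors $e^n$ and the sets $I_n$.

\medskip
\emph{Step 3. The perturbation.}
For $\lambda\ge0$ put $e^n_\lambda=e^n+\lambda z_{B_1\cup\dots\cup B_n}$. Then $e^0_\lambda=x$, $e^L_\lambda=\lambda z$, and $e_\lambda^{n-1}-e_\lambda^n$ is supported in $I_n$. Consider the linear system
\begin{equation}\label{e:system}
(Ge_\lambda^{n-1})_{I_n}=e_\lambda^{n-1}-e_\lambda^n,\qquad1\le n\le L,
\end{equation}
for a symmetric matrix $G$. For $\lambda=0$ it is solved by $G_0$.

We check that for $\lambda=0$ its equations are linearly independent. A dependence consists of vectors $u_n$ supported in $I_n$, not all zero, such that
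$$\sum_n\big(u_n(e^{n-1})^*+e^{n-1}u_n^*\big)=0.$$
Take the least $n$ with $u_n\ne0$ and apply this matrix to $f_n$. For $l>n$, both $u_l$ and $e^{l-1}$ vanish on $B_n$. Hence $t_nu_n+\ip{u_n}{f_n}e^{n-1}=0$. The inner product with $f_n$ gives $\ip{u_n}{f_n}=0$, and then $u_n=0$, a contradiction.

The system has full row rank at $\lambda=0$ and depends continuously on $\lambda$. So it has solutions $G_\lambda$ that tend to $G_0$ as $\lambda\to0$. For small $\lambda>0$, $G_\lambda$ is positive definite with $\de_{k+1}<8/\sqrt k$. By \eqref{e:system} and the strict inequalities of Step 2, RWMP for $G_\lambda$ and $x$ selects $I_1,\dots,I_L$ and has errors $e^n_\lambda$. At iteration $L+1$ its normalized correlations are
$$\frac{G_\lambda z}{\ip{G_\lambda z}{z}^{1/2}}\longrightarrow(1-\mu)^{1/2}z\qquad(\lambda\to0).$$
By \eqref{e:mu} they are all smaller than $\tau$ in modulus. Nothing more is selected, and the error remains $\lambda z\ne0$.
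\end{proof}

\subsection{Comparison of the three algorithms}
For an algorithm $\mathcal A$, let $\Delta_{\mathcal A}(k)$ be the supremum of the $\de\in(0,1)$ with the following property: for some $\tau>0$, $\mathcal A$ recovers all $k$-sparse vectors for all matrices with $\de_{k+1}\le\de$.

\begin{cor}\label{c:three}
For $k\ge64$ we have $\Delta_{\rm RWGP}(k)\ge1/600$, while
$$\frac1{20\,k^{1/3}}\le\Delta_{\rm RWOMP}(k)\le\frac4{k^{1/3}},\qquad
\frac1{1+\sqrt k}\le\Delta_{\rm RWMP}(k)\le\frac8{\sqrt k}.$$
\end{cor}
\begin{proof}
For RWGP use Corollary \ref{c:exact} and Lemma \ref{l:blocks}. For RWOMP use Theorem \ref{t:OMP} with $K=k+1$. For RWMP the upper bound is Theorem \ref{t:MP}. The lower bound is the result of \cite{HV}, since \eqref{e:HV} holds with $\tau=((1-\de)/k)^{1/2}$ when $\de_{k+1}\le\de<1/(1+\sqrt k)$.
\end{proof}

\section{Behavior of the relaxed rule for random matrices}\label{S:random}

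Let $m\le N$ and $N\geq 2$. Suppose that the entries of $\Phi$ are independent, and are either centered Gaussian with variance $1/m$, or equal to $\pm1/\sqrt m$ with equal probabilities. We use two known facts. First, for each fixed $u\in\R^m$ and $t>0$,
\begin{equation}\label{e:tail}
\mathbb P\{|\ip{\phi_j}{u}|>t\norm u\}\le2e^{-t^2m/2}.
\end{equation}
Second \cite{BDDW}, there are absolute constants $C_0\ge1$ and $c_0>0$ such that
\begin{equation}\label{e:randomRIP}
\mathbb P\{\de_{30k}\le1/10\}\ge1-2e^{-c_0m}\qquad\text{if }m\ge C_0k\log(eN/k).
\end{equation}

\begin{cor}\label{c:random}
If $m\ge C_0k\log(eN/k)$, then with probability at least $1-2e^{-c_0m}$, RWGP with $\tau=1/(10\sqrt k)$ recovers all $k$-sparse vectors, and the conclusions of Corollary \ref{c:stable} hold for all $x$ and $\eta$.
\end{cor}

Section \ref{S:GP} applies in the same way to any other ensemble with RIP, such as partial Fourier matrices with $k\log^{O(1)}N$ rows \cite{RV}, after separating real and imaginary parts.

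\subsection{Uniform recovery with RWOMP}
For one fixed signal, $Ck\log N$ measurements suffice for OMP \cite{TG} and for RWOMP \cite[Section 5]{HV}. Those proofs use the independence between the residual and the columns not yet selected. We apply this idea to $k$ wrong columns in succession, which gives a probability small enough for a union bound over all signals.

\begin{thm}\label{t:randomOMP}
There is an absolute constant $C_1$ with the following property. If
$$C_1\sqrt{\frac{\log N}{m}}\le\tau\le\frac1{\sqrt{2k}},$$
then with probability at least $1-2e^{-c_0m}-e^{-k\tau^2m/16}$, RWOMP recovers every $k$-sparse vector in at most $k$ iterations.
\end{thm}
\begin{proof}
We first discretize the signals. Let $M=\lceil10k^{3/2}/\tau\rceil\le10N^2$. Order the nonzero entries of a $k$-sparse $x$ by decreasing modulus, and round each ratio of consecutive moduli, a number in $(0,1]$, up to a multiple of $1/M$. Let $x'$ have the support, the order and the signs of $x$, the rounded ratios, and $\norm{x'}_\infty=1$. There are at most $(2NM+1)^k$ such vectors. If $\emptyset\ne Z\subset\Gs$, the entries of $x_Z/\norm{x_Z}_\infty$ on $Z$ are signed products of fewer than $k$ ratios. So they differ by at most $k/M$ from those of $x'_Z/\norm{x'_Z}_\infty$. Normalization is $1$-Lipschitz on vectors of norm at least one, and therefore
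\begin{equation}\label{e:round}
\Big\Vert\frac{x_Z}{\norm{x_Z}}-\frac{x'_Z}{\norm{x'_Z}}\Big\Vert\le\frac{k^{3/2}}M\le\frac\tau{10}.
\end{equation}

For large $C_1$ we may use \eqref{e:randomRIP}. Suppose that $\de_{30k}\le1/10$ and that some $x$ is not recovered in $k$ iterations. By Lemma \ref{l:progress}, at least $k$ wrong indices are selected. List the first $k$ of them as $j_1,\dots,j_k$, with any order inside one iteration. If $j_i$ enters at iteration $l$, put $S_i=\G^{l-1}$ and $Z_i=\Gs\setminus S_i$, and let $Q_i$ be the projection onto the orthogonal complement of the range of $\Phi_{S_i}$. Then
\begin{equation}\label{e:adapted}
S_1\subset\dots\subset S_k,\qquad S_i\subset\Gs\cup\{j_1,\dots,j_{i-1}\}.
\end{equation}
Since $r^{l-1}=Q_i\Phi x_{Z_i}\neq0$, the rule and Lemma \ref{l:progress} give
$|\ip{\phi_{j_i}}{Q_i\Phi x_{Z_i}}|\ge\tau\norm{x_{Z_i}}/\sqrt2$.
Put $u_i=Q_i\Phi x'_{Z_i}/\norm{x'_{Z_i}}$, so that $\norm{u_i}\le\sqrt{1.1}$. By \eqref{e:round},
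\begin{equation}\label{e:event}
|\ip{\phi_{j_i}}{u_i}|\ge\frac\tau{\sqrt2}-\frac{1.1\,\tau}{10}>\frac\tau2\norm{u_i},\qquad1\le i\le k.
\end{equation}

Now fix in advance a vector $x'$ with support $\Gs$, distinct indices $j_1,\dots,j_k$ outside $\Gs$, and sets $S_i$ that satisfy \eqref{e:adapted} and do not contain $\Gs$. The vector $u_i$ depends only on the columns in $\Gs\cup\{j_1,\dots,j_{i-1}\}$. By successive conditioning and \eqref{e:tail}, the probability that $|\ip{\phi_{j_i}}{u_i}|>\frac\tau2\norm{u_i}$ for all $i$ is at most $2^ke^{-k\tau^2m/8}$. The number of choices is at most $(2NM+1)^kN^k(k+1)^{2k}$. So the probability that \eqref{e:event} holds for some choice is at most $N^{Ck}e^{-k\tau^2m/8}$, with $C$ absolute. This is at most $e^{-k\tau^2m/16}$ if $C_1^2\ge16C$.
\end{proof}

\subsection{The factor $\log N$ is necessary for RWOMP}

\begin{thm}\label{t:randomlower}
Let $\Phi$ be Gaussian, let $\tau>0$, and suppose that
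$$C_0k\log(eN/k)\le m\le\min\{\tfrac1{24}k\log N,\ N/2\}.$$
Then RWOMP fails to recover some $k$-sparse vector with a probability that tends to $1$ as $N\to\infty$, uniformly in $k$, $m$ and $\tau$.
\end{thm}
\begin{proof}
The hypothesis implies $m\geq k\ge\sqrt N$.

\medskip
\emph{Case $\tau^2>6/k$.} By \eqref{e:randomRIP} we may assume $\de_{30k}\le1/10$. Let $x$ be the indicator of $k$ indices, so that $R_0^2\le1.1k$. While $|\G^{l-1}|\le k/2$ we have $R_{l-1}^2\ge0.45k$. For $J\subset I_l$ with $|J|\le k$, the projection of $r^{l-1}$ onto the range of $\Phi_J$ has squared norm at least $\norm{g^l_J}^2/1.1$. Hence
$$R_{l-1}^2-R_l^2\ge|J|\,\tau^2\,(0.45k)/1.1.$$
If $|\G^l|$ ever exceeded $k/2$, adding these inequalities would give $1.1k\ge(k/2)\tau^2(0.45k)/1.1$, contrary to $\tau^2>6/k$. So $x$ is not recovered.

\medskip
\emph{Case $\tau^2\le6/k$.} Now $\tau^2m\le\frac14\log N$. For a fixed unit vector $u$,
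$$\pi:=\mathbb P\{|\ip{\phi_j}u|\ge\tau\}\ge\tfrac14e^{-\tau^2m}\ge\tfrac14N^{-1/4}.$$
We construct sets $S_l$, starting from $S_0=\emptyset$ and continuing while $|S_{l-1}|<m$. Let $i_l$ be the least index outside $S_{l-1}$, and let $Q_l$ be the projection onto the orthogonal complement of the range of $\Phi_{S_{l-1}}$. Put
$$u_l=Q_l\phi_{i_l}/\norm{Q_l\phi_{i_l}},\qquad S_l=S_{l-1}\cup\{j:|\ip{\phi_j}{u_l}|\ge\tau\}.$$
Call step $l$ \emph{good} if it adds at least $\sqrt N$ indices and, in addition, $i_l\in S_l$ or $|S_l|\ge m$.

Suppose that step $l$ is reached after good steps. These have revealed only the columns in $S_{l-1}$ and the inner products of the other columns with $u_1,\dots,u_{l-1}$, which lie in the range of $\Phi_{S_{l-1}}$. Conditionally on this information, the vectors $Q_l\phi_j$, $j\notin S_{l-1}$, are therefore independent centered Gaussian vectors with covariance $Q_l/m$ (compare the conditioning in \cite{DTDS}). The number of added indices other than $i_l$ is binomial with mean at least $\pi N/2\ge N^{3/4}/8$. For large $N$ it is at least $\sqrt N$ except with probability $e^{-c\sqrt N}$, where $c>0$ is absolute. If $m-|S_{l-1}|\le\sqrt N$, this already makes the step good. Otherwise $m\ip{\phi_{i_l}}{u_l}^2$ is a $\chi^2$ variable with more than $\sqrt N$ degrees of freedom. It exceeds $\frac14\log N\ge\tau^2m$ except with probability $e^{-c\sqrt N}$, and then $i_l\in S_l$.

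So, with probability tending to $1$, all steps are good and the construction ends at some $n\le\sqrt N/2+1<k$. Almost surely $\Phi_{S_n}$ has rank $m$ and no number $|\ip{\phi_j}{u_l}|$ equals $\tau$. Take $x=\sum_{l\le n}\ep^lb_{i_l}$. Since $Q_l\Phi x=\ep^l(Q_l\phi_{i_l}+O(\ep))$, for small $\ep>0$ RWOMP produces $\G^l=S_l$ for $l\le n$. By continuity it does the same for every $\tilde x$ close to $x$, and it ends with $r^n=0$ and the output $\Phi_{S_n}^\dagger\Phi\tilde x$. This linear map of $\tilde x$ has rank at most $m<N$, so it does not fix some $b_j$. Hence, for small $t\neq0$, one of the $k$-sparse vectors $x$ and $x+tb_j$ is not recovered.
\end{proof}

\begin{rem}
Take $m=\lfloor N/2\rfloor$ and $k=\lfloor\kappa N\rfloor$, with $\kappa>0$ small and fixed. For Gaussian matrices and large $N$, with high probability RWGP recovers all $k$-sparse vectors, while StOMP with any prescribed fixed threshold does not. This does not conflict with the phase transitions of \cite{DTDS}, which concern typical signals. Our negative results concern exact recovery of all sparse signals with a threshold $\tau$ that does not change between iterations, and they use entries of very different sizes.
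\end{rem}

\end{document}
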